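# Which Motions Sharpen an Edge? Exact Sub-Pixel Rates for Analytic Edges in Randomly Offset Image Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Satellites, microscopes and medical scanners record changing scenes on a fixed pixel grid, and denoising methods for such sequences pool neighboring frames. This paper determines how much pooling can improve the recovery of an edge. The scene is point-sampled with spacing $1/n$ in space and time, at a uniformly random sub-pixel offset. Its edge is the graph of a function, with Lipschitz intensities on both sides and a jump bounded away from zero. For every real-analytic edge and every given Hölder index $\beta\ge2$, we find the exact order of the local minimax error at a typical edge point. Unless the edge is translating uniformly, or is straight with a fixed direction, the order is $n^{-3\beta/(\beta+2)}$. For a uniformly translating curve it is an explicit arithmetic function of the velocity. A rational velocity gives the single-image order $n^{-2\beta/(\beta+1)}$, a Diophantine exponent below two gives the full gain, and larger exponents interpolate between these cases. One estimator, with no bandwidth to select, attains all these rates without knowing the motion. The noise needs only finite variance and a weak decay of correlation in one spatial direction. Its temporal correlation is arbitrary.

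**Keywords:** Diophantine approximation; Edge-preserving denoising; Image sequence; Jump regression analysis; Local minimax rate; Regular grid; Spatio-temporal correlation

## 1. Introduction

In a series of satellite images, the outline of a city or a lake is often the object of interest. The same is true of a cell membrane in a microscope video. Such an outline is an edge of the image intensity, and it usually moves a little between frames. A denoising method that combines frames should therefore be judged by how close to the moving edge it can restore the scene. This paper studies that distance and its dependence on the motion.

Edge-preserving denoising of single images is well developed in jump regression analysis (JRA) (e.g., Gijbels et al. 2006, Qiu 2005). Yi and Qiu (2021) extended it to sequences with correlated noise, where edges are stationary or change gradually. They established pointwise consistency and showed numerically that sharing information between frames helps. They did not give a rate for the gain.

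Boundary estimation theory supplies two benchmarks. With $N$ random design points in dimension $d$, an edge of smoothness $\beta$ can be located at the rate $N^{-\beta/(\beta+d-1)}$ (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995; see also Kim and Ohn 2026, Li and Ghosal 2017). On a regular grid, the worst-case error is of the order of one pixel. Hall and Raimondo (1997, 1998), whose work is the closest to ours, showed that the accuracy in a single gridded image depends on number-theoretic properties of the slope of the edge. They also showed that local linear fits come within a logarithmic factor of the optimal average rate. In engineering, it is well known that fractional displacements between frames can improve resolution (cf., Park et al. 2003).

None of these results says which motions improve the recovery of an edge, or by how much. We answer this question for all analytic edges that are graphs. The setting is a point-sampled space-time grid with a random sub-pixel offset, and the error is measured at a typical edge point. The offset does not rotate the grid or alter the velocity, so the interaction between motion and grid is retained. There are three main findings.

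- For a curved edge, every motion other than uniform translation gives the accuracy of $n^3$ random design points.
- Under uniform translation, the accuracy depends on the rational approximations to the velocity. We give its order for every velocity and all large $n$, without logarithmic factors.
- Noise does not change these orders, even if the same noise pattern is present in every frame. Only a weak spatial decay of correlation is needed.

The proofs use the second-moment method of Kendall (1948) for randomly shifted lattices. For a space-time edge surface with nonzero Gaussian curvature, that method applies fairly directly. The main work concerns surfaces of zero Gaussian curvature, which include translating objects and fronts advancing at constant speed. Our estimator combines the one-sided differences of JRA with quantized polynomials on dyadic squares, as used in surflet coding (Chandrasekaran et al. 2009). The insensitivity of a change-point rate to long memory was shown in one dimension by Ben Hariz et al. (2007).

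Section 2 gives the model and the method. Section 3 states the results and works through examples. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2. Materials and Methods

### 2.1. JRA model and its estimation

Write $u=(x,t)$, where $t$ is time, and let $y$ be the second spatial coordinate. Fix $\beta\ge2$ and $L\ge1$, and put $m=\lceil\beta\rceil-1$. Let $H(\beta,L)$ consist of the functions on $(-1,2)^2$ whose partial derivatives of orders $0,\ldots,m$ are bounded by $L$, those of order $m$ being $(\beta-m)$-Hölder with constant $L$. A scene with edge $g\in H(\beta,L)$ is

$$f(u,y)=f_+(u,y)\,I(y\ge g(u))+f_-(u,y)\,I(y<g(u)),$$

where $f_\pm$ are unknown $L$-Lipschitz functions with $|f_+-f_-|\ge1/L$.

Let $\Lambda=n^{-1}\mathbb Z^3$ and $\Omega=[0,1)^2\times[-L-2,L+2]$. We observe the $n$ frames

$$Z_p=f(p+U)+\varepsilon_p,\qquad p\in\Lambda\cap\Omega. \tag{1}$$

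The offset $U=(U',U'')$ is unobserved and uniform on $[0,1/n)^2\times[0,1/n)$. The same offset applies to all pixels and frames. The targets are the scene and the edge in camera coordinates,

$$f_U=f(\cdot+U),\qquad g_U(u)=g(u+U')-U''.$$

The noise has mean zero and is independent of $U$. For a fixed nonincreasing function $\Gamma$, it satisfies

$$|\mathrm{Cov}(\varepsilon_p,\varepsilon_{p'})|\le\Gamma(n|x_p-x_{p'}|),\qquad \sum_{d\ge0}\frac{\Gamma(d)}{d+1}<\infty. \tag{2}$$

This allows any polynomial decay of correlation in $x$, and arbitrary dependence in $t$ and $y$.

For a set $B$, let $N(B)$ be the number of distinct $x$-coordinates among its grid points. Call $B$ *empty* if $N(B)=0$. Otherwise, average the observations in $B$ at each of these $x$-coordinates, and let $\bar Z(B)$ be the mean of the $N(B)$ averages. Define $\bar\varepsilon(B)$ in the same way.

The edge is estimated from coarse to fine scales. The constants $L_1,h_0,A,K$ are specified in Subsection 2.2. Let $S\subset[0,1)^2$ be a half-open dyadic square with side $h\le h_0$ and center $u_S$. Write $\|\cdot\|_S$ for the supremum norm on $S$, and put $\delta=\delta(h)=2L_1h^\beta$. Let $\mathcal P_S$ be the set of polynomials $P$ in $(u-u_S)/h$, of degree at most $m$, with coefficients in $\delta(m+1)^{-2}\mathbb Z$ and $\|P\|_S\le L+1$.

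Divide $S$ into $K^2$ equal squares $Q$. Define the two one-sided boxes and the score

$$B^\pm(P,Q)=\{(u,y):u\in Q,\ \delta<\pm(y-P(u))\le2\delta\},$$

$$T_S(P)=\min_Q\big|\bar Z(B^+(P,Q))-\bar Z(B^-(P,Q))\big|.$$

The score is zero if any box is empty. With $S^\circ$ denoting the parent of $S$, choose

$$P_S\in\arg\max\{T_S(P):P\in\mathcal P_S,\ \|P-P_{S^\circ}\|_S\le A\delta\}. \tag{3}$$

At side $h_0$ we take $P_{S^\circ}=0$. If no polynomial is eligible, we keep $P_{S^\circ}$. The recursion stops at the first side below $1/n$, and $\widehat g=P_S$ on each final square.

To denoise at $(u,y)$, let $Q\ni u$ be the dyadic square with side $h_*\in[n^{-1/2},2n^{-1/2})$. Set

$$B^\pm=\{(u',y'):u'\in Q,\ 2Lh_*\le\pm(y'-y)\le(2L+1)h_*\},$$

$$\widehat f(u,y)=\bar Z(B^+)\,I(y\ge\widehat g(u))+\bar Z(B^-)\,I(y<\widehat g(u)). \tag{4}$$

For large $n$, this is defined whenever $|y|\le L+1$.

### 2.2. Parameter selection

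All four constants depend only on $(\beta,L)$. Choose $L_1\ge1$ so that, for every edge in $H(\beta,L)$, the Taylor remainder of $g_U$ after degree $m$ at $u_S$ is at most $L_1h^\beta$ on $S$, with gradient at most $L_1h^{\beta-1}$. Choose a dyadic $h_0$ and then $A$ so that

$$(2+2L)h_0+5\delta(h_0)\le\frac1{8L^2},\qquad A=1+\max\Big\{3\cdot2^\beta,\frac{L+1}{\delta(h_0)}\Big\}. \tag{5}$$

All norms on polynomials of degree at most $m$ are equivalent. Hence $\|P-g_U\|_S\le2A\delta$ implies $|\nabla(P-g_U)|\le C\delta/h$ on $S$. Choose a power of two $K\ge2$ so that every such $P-g_U$ oscillates by at most $\delta/4$ on each $Q$.

The recursion runs all the way to the pixel scale. No stopping bandwidth has to be selected, and the noise correlation is never estimated.

## 3. Results

### 3.1. Statistical Properties

We distinguish three types of infinitely differentiable edges.

- **Type I.** Almost every point has a neighborhood on which either (a) $\det\nabla^2g\ne0$, or (b) $g_{xx}\neq0$ and $g_t=\psi(g_x)$ for a smooth $\psi$ with $\psi''\ne0$.
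- **Type II.** We have $g(x,t)=\gamma(x-v_1t)+v_2t$, with $\gamma''\neq0$ almost everywhere. This is a curve translating by $v=(v_1,v_2)$ pixels per frame. We also include the same form with $x$ and $t$ exchanged and $v_1=0$, namely the accelerating straight edge $\gamma(t)+v_2x$.
- **Type III.** The function $g$ is affine. Here we put $v=\nabla g$.

**Proposition 1.** *Every real-analytic function on $(-1,2)^2$ is of Type I, II or III.*

Let $\|qv\|$ be the distance from $qv$ to $\mathbb Z^2$. Put $\kappa=2$ for Type II and $\kappa=1$ for Type III, and define

$$D(h)=\min_{q\in\mathbb N}\big(qh^{\beta-1}+\|qv\|\big),\qquad
\mu_n(h)=\begin{cases}n^3h^{\beta+2},&\text{Type I},\\ \min\{n^3h^{\beta+2},(nh)^\kappa D(h)\},&\text{Types II, III}.\end{cases}$$

The function $\mu_n$ is continuous, and $\mu_n(h)/h$ is nondecreasing. Let $h_n$ solve $\mu_n(h_n)=1$, and put $r_n=h_n^\beta$. Then $n^{-3/(\beta+2)}\le h_n\le n^{-1/\beta}$. For Type I we have $r_n=n^{-3\beta/(\beta+2)}$. For Types II and III,

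$$r_n\asymp\max\Big\{n^{-\frac{3\beta}{\beta+2}},\ \sup_{q\ge1}\min\Big[(n^\kappa q)^{-\frac{\beta}{\beta-1+\kappa}},\ (n^\kappa\|qv\|)^{-\frac\beta\kappa}\Big]\Big\}. \tag{6}$$

The scale $h_n$ is the one at which thin cells along the edge start to contain grid points. For a dyadic square $Q$ of side $h$, define the cell

$$\mathcal C(Q,s)=\{(u,y):u\in Q,\ s\le y-g_U(u)<s+h^\beta\}.$$

Let $\pi(Q)$ be the probability that it is empty. This does not depend on $s$, because $U''$ is uniform. For a dyadic square $S_0$, let $\pi_{S_0}(h)$ be the average of $\pi(Q)$ over the dyadic squares $Q\subset S_0$ of side $h$.

**Proposition 2.** *Let $g\in H(\beta,L)$ be of Type I, II or III.*

*(i) For large $n$ and every square $Q\subset[0,1]^2$ of side $h\in[1/n,h_n]$, the lattice $\Lambda+U$ meets $\{u\in Q,\ 0\le y-g(u)<h^\beta\}$ with probability at most $C\mu_n(h)$.*

*(ii) Almost every point of $[0,1)^2$ lies in a dyadic square $S_0$, of side at most $h_0$, such that*

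$$\pi_{S_0}(h)\le C(h_n/h)^{1/9}$$

*for all large $n$ and all dyadic $h$ not exceeding the side of $S_0$. The constant may depend on $S_0$.*

*(iii) If $\beta=2$, part (ii) also holds for any nonrandom offset, with $\pi(Q)$ redefined as the indicator that $\mathcal C(Q,s)$ is empty for some $s$.*

The main theorem is a local minimax statement. Fix $a>0$, and define

$$\mathcal N_n=\{g'\in H(\beta,L):\|g'-g\|_\infty\le ar_n\}.$$

The edges $g'$ in this neighborhood need not be analytic or move rigidly. Let $X$ be uniform on $[0,1)^2$ and independent of everything else.

**Theorem 1.** *Assume (1) and (2). Let $g\in H(\beta,L/2)$ be real-analytic or, more generally, of Type I, II or III.*

*(i) The estimator (3), which depends only on $\beta$ and $L$, satisfies*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{g'\in\mathcal N_n}\mathbb P_{g'}\big(|\widehat g(X)-g'_U(X)|>Cr_n\big)=0.$$

*If $\beta=2$, this also holds for every nonrandom sequence of offsets.*

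*(ii) With the infimum taken over all estimators,*

$$\lim_{c\downarrow0}\liminf_{n\to\infty}\inf_{\widetilde g}\sup_{g'\in\mathcal N_n}\mathbb P_{g'}\big(|\widetilde g(X)-g'_U(X)|>cr_n\big)=1.$$

*This remains true if there is no noise and $g$, $U$ and $f_\pm$ are known.*

The same rate gives the width of the band around the edge in which denoising must fail.

**Theorem 2.** *Under the conditions of Theorem 1, let $0<d_n\le1/2$ and $z_n^\pm=(X,g'_U(X)\pm d_n)$. For an estimator $\widetilde f$, put $\Delta(\widetilde f)=\max_\pm|\widetilde f(z_n^\pm)-f_U(z_n^\pm)|$.*

*(i) If $d_n/r_n\to\infty$, then $\Delta(\widehat f)\to0$ in probability, uniformly over $g'\in\mathcal N_n$.*

*(ii) If $d_n/r_n\to0$, then*

$$\liminf_{n\to\infty}\inf_{\widetilde f}\sup_{g'\in\mathcal N_n}\mathbb P_{g'}\big(\Delta(\widetilde f)\ge1/(2L)\big)\ge1/2.$$

Finally, let $\lambda(v)\in[1/2,\infty]$ be the supremum of the numbers $\lambda$ such that $\|qv\|\le q^{-\lambda}$ for infinitely many $q$. This is the simultaneous Diophantine exponent of $v$.

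**Theorem 3.** *For Types II and III, with $\lambda=\lambda(v)$,*

$$\liminf_{n\to\infty}\frac{\log(1/r_n)}{\log n}=\min\Big\{\frac{3\beta}{\beta+2},\ \frac{\kappa\beta(\lambda+1)}{(\beta-1+\kappa)\lambda+\kappa}\Big\}, \tag{7}$$

*where the case $\lambda=\infty$ is read as a limit. For Type II, the following statements hold.*

*(i) If $\lambda<2$, then $r_n\asymp n^{-3\beta/(\beta+2)}$. This covers all velocities outside a subset of $\mathbb R^2$ of Hausdorff dimension one.*

*(ii) If $\lambda>2$, then $r_n$ exceeds that order by a power of $n$ along a subsequence.*

*(iii) If $v\in\mathbb Q^2$, then $r_n\asymp n^{-2\beta/(\beta+1)}$.*

### 3.2. Examples

Table 1 compares several motions. For closed curves, it refers to an arc that is a graph. The first row includes the edge used in the simulations of Yi and Qiu (2021).

**Table 1.** The exponent $\liminf\log(1/r_n)/\log n$. An error of one pixel corresponds to exponent 1.

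| Edge and motion | Type | Exponent | $\beta=2$ |
|---|---|---|---|
| Circle with oscillating radius | I(a) | $3\beta/(\beta+2)$ | $3/2$ |
| Circle expanding at constant speed | I(b) | $3\beta/(\beta+2)$ | $3/2$ |
| Curve moving with $v=(\sqrt2,0)$ | II | $3\beta/(\beta+2)$ | $3/2$ |
| Curve moving with $\lambda(v)=3$ | II | $8\beta/(3\beta+5)$ | $16/11$ |
| Curve at rest, or with rational $v$ | II | $2\beta/(\beta+1)$ | $4/3$ |
| Horizontal line rising $\sqrt2$ pixels per frame | III | $2\beta/(\beta+1)$ | $4/3$ |
| Horizontal line at rest | III | $1$ | $1$ |

For a curve at rest, $n$ frames give only the order that $n^2$ random points give in one image. The extra frames reduce the noise, but they never sample a new position relative to the edge.

A very slow drift already changes this. The constants in our proofs are locally uniform in $v$, so Theorems 1 and 2 also apply to a fixed profile $\gamma$ with velocities $v_n\to0$. Suppose $|v_n|\le n^{-2(\beta-1)/(\beta+2)}$. In (6), the terms with $q\le1/(2|v_n|)$ are dominated by $q=1$, and the others by $n^{-3\beta/(\beta+2)}$. Therefore

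$$r_n\asymp\min\big\{n^{-2\beta/(\beta+1)},\ (n^2|v_n|)^{-\beta/2}\big\}.$$

For $\beta=2$, the gain begins at $n^{-2/3}$ pixels per frame and is complete at $n^{-1/2}$ pixels per frame.

## 4. Conclusion

In model (1), the benefit of pooling frames near an analytic edge is determined by how the edge crosses the grid. A curved edge receives the full benefit unless it translates uniformly with a velocity that is unusually well approximated by rationals. The orders of accuracy are the same for noise-free data and for all noise satisfying (2).

The results have several limits. They concern the error at a typical edge point, whereas the mean integrated error may be dominated by rare locations. The edge is a graph, the number of frames equals the linear resolution, and $\beta$ and $L$ are supplied to the estimator. The lower bounds, and the upper bounds for $\beta>2$, average over the offset. Finally, as is usual in JRA, pixels are point samples. Sensors that integrate over a pixel require a separate analysis.

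## Appendix A

Throughout, $n$ is large and $e(s)=\exp(2\pi\mathrm i s)$. Constants implied by $\lesssim$ may depend on $g,\beta,L,\Gamma$ and $S_0$, but not on $n$ or $h$.

### Appendix A.1 Proof of Proposition 1

A nonzero analytic function vanishes only on a null set. So $g$ is of Type I unless $\det\nabla^2g\equiv0$, which we now assume.

If $g_{xx}\equiv0$, then $g_{xt}\equiv0$. Thus $g=\gamma(t)+v_2x$, which is of Type II or III.

Otherwise $g_{xx}\neq0$ almost everywhere. Near such a point, $\nabla g_t=(g_{xt}/g_{xx})\nabla g_x$. Hence $g_t=\psi(g_x)$ locally, and

$$\psi''(g_x)\,g_{xx}^3=g_{xxt}g_{xx}-g_{xt}g_{xxx}.$$

If the right side is not identically zero, then $g$ is of Type I. If it is, then $g_t=v_2-v_1g_x$ on an open set for some constants $v_1,v_2$. By analyticity this holds everywhere, so $g$ is of Type II. ∎

### Appendix A.2 Proof of Proposition 2

We use three published results.

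**(F1)** (Blichfeldt 1921.) A convex body in $\mathbb R^d$, symmetric about the origin and containing $d$ linearly independent points of a lattice, contains at most $C_d\cdot\text{volume}/\text{covolume}$ points of that lattice.

**(F2)** (Vaughan and Velani 2006, Theorem 1.) Let $\psi''$ be continuous and nonzero on a compact interval $J$. For $\rho\ge1$ and $0<\eta<1/2$, the number of integer pairs with $1\le l\le\rho$, $k/l\in J$ and $\mathrm{dist}(l\psi(k/l),\mathbb Z)<\eta$ is $O(\eta\rho^2+\eta^{-1/2}\rho)$.

**(F3)** (Khinchine 1948.) If a convex body in $\mathbb R^3$ misses a translate of $\mathbb Z^3$, then some nonzero integer linear form varies on the body by at most an absolute constant.

We also need a standard oscillatory integral estimate (cf., Stein 1993, Chapter VIII).

**Lemma A1.** *Let $\chi$ be smooth and supported in a fixed ball in $\mathbb R^d$, and let $\Phi$ be real and smooth on that ball. Put $I=\int\chi(z)e(\zeta\cdot z+\nu\Phi(z))\,dz$. If $|\zeta|\ge C|\nu|$ with $C$ large, then $|I|\lesssim(1+|\zeta|)^{-\alpha}$ for every $\alpha$. If $|\nabla\Phi(z)-\nabla\Phi(z')|\ge c|z-z'|$ on the ball, then for all $\zeta$ and $\nu$,*

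$$|I|^2\lesssim G_\nu(\zeta):=(1+|\nu|)^{-d}\Big(1+\frac{|\zeta|}{1+|\nu|}\Big)^{-d-1}.$$

*The constants depend only on $c$, $\alpha$ and bounds for finitely many derivatives. Also, $\int G_\nu$ is finite and independent of $\nu$.*

*Proof.* The first claim follows by repeated integration by parts. For the second, write

$$|I|^2=\int e(\zeta\cdot w)\int\chi(z+w)\overline{\chi(z)}\,e\big(\nu[\Phi(z+w)-\Phi(z)]\big)\,dz\,dw.$$

The function $[\Phi(z+w)-\Phi(z)]/|w|$ has bounded derivatives in $z$, and its gradient has length at least $c$. The inner integral is therefore $O((1+|\nu||w|)^{-d-1})$, which gives $|I|^2\lesssim(1+|\nu|)^{-d}$. Use this when $|\zeta|<C(1+|\nu|)$, and use the first claim otherwise. ∎

**Proof of (i).** The expected number of lattice points in the region is $n^3h^{\beta+2}$, which settles Type I. For the other types, fix $q$, and let $b\in\mathbb Z^2$ be nearest to $qv$.

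For Type II, exchange $x$ and $t$ if necessary. In the coordinates $(x,t,y)$, the function $y-g$ is constant in the direction $(v_1,1,v_2)$. Suppose the region contains a lattice point $z$. Consider the lattice points

$$z+i(b_1,q,b_2)/n,\qquad 0\le i<\lceil nh/q\rceil.$$

They lie over an $O(h)$-neighborhood of $Q$ and satisfy $|y-g|\lesssim h^\beta+h\|qv\|/q$. Apply Markov's inequality to the number of lattice points in this larger region. The probability is at most a constant times

$$\frac{q}{nh}\,n^3h^2\Big(h^\beta+\frac{h\|qv\|}q\Big)=(nh)^2\big(qh^{\beta-1}+\|qv\|\big).$$

For Type III, the form $n(qy-b\cdot u)$ has a single value modulo one on $\Lambda+U$, and this value is uniformly distributed. On the region, the form varies by $O(nh(qh^{\beta-1}+\|qv\|))$. This bounds the probability.

Minimizing over $q$ proves (i).

**Proof of (ii).** For Type II, again exchange $x$ and $t$ if necessary, and put $\psi(s)=v_2-v_1s$. Almost every point lies in a small dyadic square $S_0$ whose closure has a convex neighborhood on which one of the following holds:

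- Type I(a): the map $\nabla g$ is bi-Lipschitz.
- Types I(b) and II: $|g_{xx}|\ge c$ and $g_t=\psi(g_x)$, with $g_x$ confined to a compact subset of the interior of a compact interval $J$. For Type I(b), $\psi''\ne0$ on $J$.
- Type III: $g$ is affine.

The claim is trivial for $h<h_n$. For $h\ge n^{-1/\beta}$, no cell is empty. For the remaining scales put

$$M=nh\ge n^{1/4},\qquad R=(nh^\beta)^{-1}\in[1,n^\beta],\qquad \mu=\mu_n(h)\ge h/h_n.$$

Note that $R/M^2\le1/\mu$ and $h_n/h\ge1/n$. It suffices to prove

$$\pi_{S_0}(h)\lesssim\mu^{-1/2}+n^{-1/9}. \tag{A1}$$

*Step 1: a second-moment bound.* Take smooth probability densities $\chi$ and $\varphi$, supported in $\{|z|<1/8\}\subset\mathbb R^2$ and in $(0,1)$, respectively. For $u_0$ in the central square of $Q$ of side $h/4$, put

$$F(u,y)=\chi\Big(\frac{u-u_0}h\Big)\varphi\Big(\frac{y-g(u)}{h^\beta}\Big).$$

Since $M\ge4$, the support of $F$ lies in $\mathcal C(Q,0)+U$. An empty cell therefore forces $\sum_{p\in\Lambda}F(p+U)=0$. Chebyshev's inequality and Parseval's identity in the variable $U$ give $\pi(Q)\le V(u_0)$, where

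$$V(u_0)=\sum_{(k,j,l)\in\mathbb Z^3\setminus\{0\}}|\widehat\varphi(l/R)|^2|I_{kjl}|^2,\qquad I_{kjl}=\int\chi(z)\,e(\Theta(u_0+hz))\,dz,$$

and $\Theta(u)=n(lg(u)-kx-jt)$. Averaging over $u_0$ and $Q$ gives

$$\pi_{S_0}(h)\lesssim\int_{S_0}\min(1,V(u_0))\,du_0. \tag{A2}$$

Up to an additive constant, the phase is $\zeta\cdot z+\nu\Phi(z)$, where

$$\zeta=M\big(l\nabla g(u_0)-(k,j)\big),\quad \nu=Mlh,\quad \Phi(z)=\frac{g(u_0+hz)-g(u_0)-h\nabla g(u_0)\cdot z}{h^2}.$$

Each derivative of $\Phi$ is bounded uniformly in $h$ and $u_0$.

*Step 2: Type III.* Here $\Phi=0$, so each term of $V$ is $O(|(l/R,\zeta)|^{-4})$. The vectors $(l/R,\zeta)$ form a lattice in $\mathbb R^3$. By the definition of $\mu$, its nonzero vectors have length at least $\min(M,\mu/2)$. A packing bound gives $V\lesssim M^{-4}+\mu^{-4}$, and (A1) follows.

*Step 3: removal of inactive terms.* Put $c_0=1/(4\beta)$. Call a nonzero triple *active at* $u_0$ if

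$$|l\nabla g(u_0)-(k,j)|\le|l|n^{-c_0}.$$

An inactive triple satisfies $|\zeta|\ge C|\nu|$, because $h\le n^{-1/\beta}$. It also satisfies

$$|\zeta|\ge n^{1/8}\max\{1,|l\nabla g(u_0)-(k,j)|\}.$$

By Lemma A1, the sum of $|I_{kjl}|^2$ over inactive $(k,j)$ is smaller than any power of $1/n$, uniformly in $l$. Moreover, $\sum_l|\widehat\varphi(l/R)|^2\lesssim R\le n^\beta$. So the inactive terms contribute $O(1/n)$ to $V$. By symmetry, it remains to consider active triples with $l\ge1$.

*Step 4: Type I(a).* For each $l$, only $O(l^2)$ pairs $(k,j)$ are active anywhere on $S_0$. Lemma A1 and the substitution $u_0\mapsto\zeta$ give $\int_{S_0}|I_{kjl}|^2\lesssim(Ml)^{-2}$. The active terms therefore integrate to $O(R/M^2)$, which proves (A1).

*Step 5: edges with $g_t=\psi(g_x)$.* An active triple has $k/l\in J$. Consider the vector field

$$\mathcal D=\partial_{z_2}-\frac{\psi(g_x)-\psi(k/l)}{g_x-k/l}\,\partial_{z_1},$$

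where $g_x$ is evaluated at $u_0+hz$. The divided difference is smooth, with uniformly bounded derivatives. Direct calculation gives

$$\mathcal D\big[\Theta(u_0+hz)\big]=M\big(l\psi(k/l)-j\big),$$

which does not depend on $z$. If this number exceeds one in absolute value, integrate by parts twice along $\mathcal D$. In either case, apply Lemma A1 in the variable $z_1$ for each fixed $z_2$. With the one-dimensional $G_\nu$, we obtain

$$|I_{kjl}|^2\lesssim G_\nu(\zeta_1)\big(1+M|l\psi(k/l)-j|\big)^{-4},\qquad \int_{S_0}G_\nu(\zeta_1)\,du_0\lesssim\frac1{Ml}. \tag{A3}$$

For $\rho,\tau\in\{1,2,4,\ldots\}$, define

$$E(\rho,\tau)=\{(k,j,l):1\le l\le\rho,\ k/l\in J,\ |l\psi(k/l)-j|\le\tau/M\}.$$

Assign each triple to the least $\rho$ and the least $\tau$ for which it belongs to this set. Let $V_{\rho\tau}(u_0)$ be the sum of the active terms assigned to $(\rho,\tau)$. By (A3),

$$\int_{S_0}V_{\rho\tau}\lesssim w_{\rho\tau}\frac{\#E(\rho,\tau)}{M\rho},\qquad w_{\rho\tau}=(1+\rho/R)^{-2}\tau^{-4}. \tag{A4}$$

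Write $\eta=\tau/M$. For Type I(b), we have $\#E\lesssim\eta\rho^2+\eta^{-1/2}\rho$. This follows from (F2) when $\eta<1/4$ and is trivial otherwise. Summing (A4) gives $O(R/M^2+M^{-1/2}\log n)$, which proves (A1).

*Step 6: Type II.* The last constraint in $E$ is now $|lv_2-kv_1-j|\le\eta$. We use the subadditivity of $\min(1,\cdot)$ in (A2), and divide the pairs $(\rho,\tau)$ into three classes.

In the first class, all vectors $(k,l)$ occurring in $E$ are proportional. Then $\#E\lesssim\rho(1+\eta)$, and (A4) sums to $O(M^{-1}\log n)$.

In the second class, $E$ spans $\mathbb R^3$. Then (F1) gives $\#E\lesssim\eta\rho^2$, and (A4) sums to $O(R/M^2)$.

In the third class, $E$ spans a plane and the vectors $(k,l)$ span $\mathbb R^2$. The plane has an integer equation

$$qj=b_2l-b_1k,\qquad q\ge1,\quad\gcd(b_1,b_2,q)=1.$$

For fixed $\tau$, the sets $E(\rho,\tau)$ increase with $\rho$. So the plane is the same for all $\rho$ in this class. Put

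$$\theta=v-b/q,\qquad \ell=\min\{1,\eta/(\rho|\theta|)\},$$

with the convention $1/0=\infty$. The pairs $(k,l)$ determine $j$ and lie in a sublattice of $\mathbb Z^2$ of index $q$. They also satisfy $|(k,l)|\lesssim\rho$ and $|l\theta_2-k\theta_1|\le\eta$. These inequalities describe a symmetric convex set of area $O(\rho^2\ell)$. By (F1),

$$\#E\lesssim\rho^2\ell/q.$$

The triples assigned to $(\rho,\tau)$ have $l>\rho/2$, so their slopes $s=k/l\in J$ satisfy $|\theta_2-s\theta_1|\le2\eta/\rho$. Since $J$ is bounded, these slopes lie in an interval of length $O(\ell)$. An active triple has $|g_x(u_0)-s|\le n^{-c_0}$, and $|g_{xx}|\ge c$. Thus $V_{\rho\tau}$ vanishes outside a set of area $O(\ell+n^{-c_0})$. The Cauchy–Schwarz inequality and (A4) give

$$\int_{S_0}\min(1,V_{\rho\tau})\le\int_{S_0}V_{\rho\tau}^{1/2}\lesssim\big(\ell^{1/2}+n^{-c_0/2}\big)\Big(\frac{w_{\rho\tau}\,\rho\,\ell}{Mq}\Big)^{1/2}. \tag{A5}$$

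Put $\rho_1=\min\{R,1/(M|\theta|)\}$. Since $q|\theta|\ge\|qv\|$, we have

$$\frac{\rho_1}{Mq}\le\frac2{M^2(qh^{\beta-1}+\|qv\|)}\le\frac2\mu,\qquad \frac{\ell}{1+\rho/R}\le\tau\min\Big(1,\frac{\rho_1}\rho\Big).$$

The right side of (A5) is therefore at most a constant times

$$\frac1{\tau\sqrt\mu}\Big[\min\Big(\frac\rho{\rho_1},\frac{\rho_1}\rho\Big)^{1/2}+n^{-c_0/2}(1+\rho/R)^{-1/2}\Big].$$

For fixed $\tau$, the number $\rho_1$ does not depend on $\rho$. So the bracket sums over dyadic $\rho$ to $O(1+n^{-c_0/2}\log n)=O(1)$. Summing over $\tau$ gives $O(\mu^{-1/2})$. This proves (A1) in the last case.

**Proof of (iii).** Let $\beta=2$, and take $u_0$ as in Step 1. For a small constant $c$, the set $\mathcal C(Q,s)+U$ contains the convex body

$$\{|u-u_0|\le ch,\ \ h^2/3\le y-s-g(u_0)-\nabla g(u_0)\cdot(u-u_0)\le2h^2/3\}.$$

If the cell is empty, (F3) yields a nonzero triple with $|l|/R+|\zeta|\le C$. Hence (A2) holds with $V$ replaced by the number of such triples.

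Every such triple is active and has $|\nu|\lesssim1$. In the setting of Step 5, it also has $M|l\psi(k/l)-j|\lesssim1$. Its indicator therefore satisfies all the upper bounds used for the corresponding term of $V$ in Steps 2–6. The same argument gives (A1). ∎

### Appendix A.3 Proof of Theorem 1

**Upper bound.** Let $g'\in\mathcal N_n$ be the true edge. Call a square $S$ *clean* if, for every $P\in\mathcal P_S$ with $\|P-g'_U\|_S\le2A\delta$, all boxes $B^\pm(P,Q)$ are nonempty and have $|\bar\varepsilon|\le1/(8L)$. Given $U$, these boxes form a nonrandom family of bounded size, by equivalence of norms on polynomials. They all lie in $\Omega$.

*Step 1: clean squares are accurate.* Suppose that $S$ is clean and $\|P_{S^\circ}-g'_U\|_S\le(A-1)\delta$. We show that $\|P_S-g'_U\|_S\le3\delta$.

Every eligible $P$ in (3) is within $2A\delta$ of $g'_U$. By the choice of $K$ and by (5), the set $\{u\in Q,\ |y-P(u)|\le2\delta\}$ has diameter at most $1/(8L^2)$. Each of the two shifted intensity functions varies on it by at most $1/(8L)$.

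Rounding the Taylor coefficients of $g'_U$ gives an eligible $P^*$ with $\|P^*-g'_U\|_S\le\delta$. Its two boxes over each $Q$ lie on opposite sides of the edge. Hence

$$T_S(P^*)\ge\frac1L-\frac2{8L}-\frac2{8L}=\frac1{2L}.$$

Now suppose an eligible $P$ has $\|P-g'_U\|_S>3\delta$. Then $|P-g'_U|>2\delta$ throughout some $Q$. Both boxes over this $Q$ lie on one side of the edge, so $T_S(P)\le3/(8L)$. Such a $P$ is not selected.

By (5), the hypothesis on $P_{S^\circ}$ holds at side $h_0$, and the conclusion for $S$ gives that hypothesis for its children. Moreover, all refinements below $S$ change the estimate by at most $A\sum_{i\ge1}\delta(2^{-i}h)\le A\delta(h)$, whatever the data are. Thus, if $S$ and its ancestors up to side $h_0$ are clean,

$$\|\widehat g-g'_U\|_S\le(A+3)\delta(h). \tag{A6}$$

*Step 2: the probability of being clean.* By (2), a nonrandom set with $N(B)=N\ge1$ satisfies

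$$\mathrm{Var}\,\bar\varepsilon(B)\le\sigma^2(N):=\frac2N\sum_{d<N}\Gamma(d). \tag{A7}$$

The function $\sigma^2$ is nonincreasing, and $\sum_{i\ge0}\sigma^2(2^i)\le4\sum_d\Gamma(d)/(d+1)<\infty$. Put $s_0=s_1=1$ and $s_i=\min\{1,\sigma^2(2^{i-2})\}$ for $i\ge2$. The numbers $a_i=s_i-s_{i+1}$ are nonnegative, and

$$\sum_{i\ge0}(i+1)a_i<\infty,\qquad \min\{1,\sigma^2(N)\}\le\sum_{i\ge0}a_i\,I(N<2^{i-1}). \tag{A8}$$

The second inequality includes $N=0$ if we set $\sigma^2(0)=\infty$.

Let $h\ge2^{j_0}h_n$, where $j_0$ is large enough that $ar_n\le\delta/8$. For each $P$ in the definition of cleanness, $P-g_U$ oscillates by at most $\delta/2$ on $Q$. Each of its boxes therefore contains one of the boundedly many slabs

$$B=\{u\in Q,\ k\delta/8\le y-g_U(u)<(k+1)\delta/8\},\qquad k\in\mathbb Z,\ |k|\le C.$$

By Chebyshev's inequality,

$$\mathbb P(S\text{ is not clean}\mid U)\lesssim\sum_B\min\{1,\sigma^2(N(B))\}.$$

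Divide $Q$ into $4^i$ equal squares $Q'$, arranged in $2^i$ strips with disjoint $x$-ranges. Since $\delta/8\ge(h/K)^\beta$, the slab $B$ contains the cell $\mathcal C(Q',k\delta/8)$ for every $Q'$. If $N(B)<2^{i-1}$, more than half of the strips contain no grid point of $B$. More than half of these cells are then empty. Markov's inequality gives

$$\mathbb P(N(B)<2^{i-1})\le2\cdot4^{-i}\sum_{Q'}\pi(Q').$$

Combining this with (A8), we obtain

$$\mathbb P(S\text{ is not clean})\lesssim\sum_{i\ge0}a_i\,\pi_S(2^{-i}h/K). \tag{A9}$$

*Step 3: summation over scales.* Fix a square $S_0$ from Proposition 2(ii). It has finitely many ancestors. By (A9), each is clean with probability tending to one, since $\pi$ vanishes at sides of at least $n^{-1/\beta}$.

Given $X\in S_0$, consider the dyadic squares inside $S_0$ that contain $X$ and have side at least $2^{j_0}h_n$. By (A9) and Proposition 2(ii), the probability that one of them is not clean is at most a constant times

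$$\sum_{i\ge0}a_i\sum_{j\ge j_0}\min\{1,2^{(i-j)/9}\}.$$

The inner sum is $O(i+1)$ and tends to zero as $j_0\to\infty$. By (A8) and dominated convergence, the whole expression tends to zero. When all these squares and the ancestors of $S_0$ are clean, (A6) gives

$$|\widehat g(X)-g'_U(X)|\lesssim2^{j_0\beta}r_n.$$

Finitely many disjoint squares $S_0$ cover all but an arbitrarily small part of $[0,1)^2$. All bounds are uniform in $g'$, so (i) follows. For $\beta=2$ and nonrandom offsets, use Proposition 2(iii) in place of Proposition 2(ii).

**Lower bound.** Fix $\xi\in(0,1)$, and let $h$ be the largest dyadic number not exceeding $\xi h_n$. Then $\mu_n(h)\le\xi$, and $h\ge1/n$ for large $n$.

Let $\phi$ be smooth on $\mathbb R^2$, positive on $(0,1)^2$ and zero elsewhere. Partition $[0,1)^2$ into squares $Q$ of side $h$, with lower corners $u_Q$. Put

$$g'(u)=g(u)+h^\beta\sum_Q\omega_Q\,\phi\Big(\frac{u-u_Q}h\Big),$$

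where the $\omega_Q$ are independent and uniform on $[0,1]$. After multiplying $\phi$ by a small fixed constant, we have $\phi<\min(1,a)$ and $g'-g\in H(\beta,L/2)$. Thus $g'\in\mathcal N_n$.

Choose $\phi_0>0$ so that $\phi\ge\phi_0$ on a set of area at least $1-\xi$. Let $\mathcal E$ be the event that $X+U'$ lies in a square $Q$ of the partition for which both of the following hold:

- $\phi((X+U'-u_Q)/h)\ge\phi_0$;
- $\Lambda+U$ misses $\{u\in Q,\ 0\le y-g(u)<h^\beta\}$.

Given $U$, the point $X+U'$ has density at most one. Proposition 2(i) therefore gives $\mathbb P(\mathcal E)\ge1-C\xi-2/n$.

The event $\mathcal E$ depends only on $(X,U)$. On this event, changing $\omega_Q$ changes no observation. Condition on $X$, $U$, the noise and all the other amplitudes. The data are then fixed, while $Y=g'_U(X)$ is uniform on an interval of length at least

$$\phi_0h^\beta\ge\phi_0(\xi/2)^\beta r_n. \tag{A10}$$

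Under this prior, every estimator satisfies

$$\mathbb P\big(|\widetilde g(X)-Y|\le cr_n\big)\le C\xi+\frac2n+\frac{2c}{\phi_0(\xi/2)^\beta}.$$

Let $n\to\infty$, then $c\to0$, and finally $\xi\to0$. This proves (ii). The argument allows zero noise and knowledge of $g$, $U$ and $f_\pm$. ∎

### Appendix A.4 Proof of Theorem 2

For (i), Theorem 1(i) shows that (4) selects the correct side at both points with probability tending to one. The edge varies by at most $2Lh_*$ on the square in (4). So the box for the correct side lies entirely on that side, and its bias is $O(h_*)$.

This box is determined by $(X,U)$ and the true edge, and it has $N(B)\gtrsim n^{1/2}$. By (A7), its noise average tends to zero in probability, uniformly in $g'$.

For (ii), use the prior and the conditioning from the lower bound in Appendix A.3. The set

$$W=\{y:|\widetilde f(X,y)-f_+((X,y)+U)|<1/(2L)\}$$

is then fixed. Since $|f_+-f_-|\ge1/L$, the event $\Delta(\widetilde f)<1/(2L)$ requires both $Y+d_n\in W$ and $Y-d_n\notin W$.

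On $\mathcal E$, (A10) and $d_n/r_n\to0$ show that the conditional laws of $Y+d_n$ and $Y-d_n$ are at total variation distance $o(1)$. The probabilities of the two required events thus sum to at most $1+o(1)$. Their intersection has conditional probability at most $1/2+o(1)$. Let $n\to\infty$ and then $\xi\to0$. ∎

### Appendix A.5 Proof of Theorem 3

Let $e_\kappa(\lambda)$ denote the second entry in the minimum in (7). It is continuous and strictly decreasing in $\lambda$. For $0<\lambda'<\infty$, the equation

$$(nh)^\kappa h^{(\beta-1)\lambda'/(\lambda'+1)}=1 \tag{A11}$$

is equivalent to $h^\beta=n^{-e_\kappa(\lambda')}$.

If $\lambda'>\lambda(v)$, then $\|qv\|\gtrsim q^{-\lambda'}$ for all $q$. Minimizing over $q$ gives $D(h)\gtrsim h^{(\beta-1)\lambda'/(\lambda'+1)}$. Hence

$$r_n\lesssim n^{-3\beta/(\beta+2)}+n^{-e_\kappa(\lambda')}. \tag{A12}$$

If $0<\lambda'<\lambda(v)$, there are arbitrarily large $q$ with $\|qv\|\le q^{-\lambda'}$. For each of them, define $h$ by $h^{\beta-1}=q^{-\lambda'-1}$. Then $D(h)\le2h^{(\beta-1)\lambda'/(\lambda'+1)}$. Take $n$ to be the integer part of the solution of (A11). We get $\mu_n(h)\le2$, so $h_n\ge h/2$. Thus $r_n\gtrsim n^{-e_\kappa(\lambda')}$ along a subsequence.

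We always have $r_n\ge n^{-3\beta/(\beta+2)}$. Letting $\lambda'\to\lambda(v)$ therefore proves (7) for finite $\lambda(v)$. For $\lambda(v)=\infty$, the required upper bound on $r_n$ follows from $D(h)\ge h^{\beta-1}$.

For Type II, note that $e_2(2)=3\beta/(\beta+2)$. The rate in (i) follows from (A12) with $\lambda'=2$, and (ii) follows from (7). Jarník (1931) showed that $\{v\in\mathbb R^2:\lambda(v)\ge\lambda_0\}$ has Hausdorff dimension $3/(1+\lambda_0)$ for $\lambda_0\ge1/2$. Taking $\lambda_0=2$ completes (i). Finally, a rational $v$ has $D(h)\asymp h^{\beta-1}$, which gives (iii). ∎
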